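\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{defn}{Definition}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{rem}{Remark}
\newtheorem{assum}{Assumption}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Lop}{\mathcal{L}}
\newcommand{\SO}{\mathbb{SO}(3)}
\newcommand{\Ups}{\boldsymbol{\Upsilon}}
\newcommand{\Id}{\mathbf{I}_3}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\Us}{\mathcal{U}_s}

\begin{document}

\title{A Short Proof of the Error Bounds for a Geometric Stochastic SLAM Filter}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hashim's geometric filter for Simultaneous Localization and Mapping (SLAM)
estimates pose and landmarks from biased and noisy velocity measurements. Its
main theorem states that the closed loop errors are ultimately bounded in mean
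square and approach a neighborhood of the zero-error set in probability. This
paper gives a short, self-contained proof. The attitude affects the other errors
only through bounded terms, so it can be left out of the Lyapunov function, as
can the covariance estimate. Convergence then follows from one scalar linear
inequality, with a residual inversely proportional to the correction gains. As in
the original proof, the landmark measurements are assumed bounded. The bounds
hold for all the gains allowed in the original theorem and for every solution, as
long as it exists. Separately, solutions are shown to exist for all time when the
attitude gain exceeds the noise level.
\end{abstract}

\begin{IEEEkeywords}
SLAM, nonlinear filter, stochastic differential equations, ultimate boundedness,
attitude estimation.
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{A}{} robot that knows neither its pose nor its surroundings has to
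estimate both from onboard sensors. This is the problem of Simultaneous
Localization and Mapping (SLAM) \cite{durrant}. Since the pose evolves on a Lie
group, several nonlinear observers have been designed directly on that group.
Those of \cite{zlotnik,hashimLetter} allow for a constant bias in the measured
velocities. Hashim \cite{hashim} allowed for Brownian noise as well, in a filter
aided by an inertial measurement unit (IMU). Theorem~2 of \cite{hashim}, the main
result of that work, asserts that the closed loop errors are semi-globally
uniformly ultimately bounded (SGUUB) in mean square, and that the attitude and
landmark errors converge in probability to a neighborhood of zero.

The proof in \cite{hashim} puts the landmark, attitude, bias and covariance
errors into one Lyapunov function. It matches the nonlinear gains of the filter
against the first and second derivatives of that function, and then invokes an
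attitude inequality from \cite{hashimSO3} and a stability theorem from
\cite{deng}. The later IMU-free observer of \cite{tawhid} is analyzed along the
same lines. We know of no other proof of the theorem.

The present paper shows that the errors can be handled one after another. Its
contributions are as follows:
\begin{enumerate}
\item[1)] Boundedness is proved with no attitude or covariance term in the
Lyapunov function. Of the three adaptive cancellations in \cite{hashim}
(landmark--bias, attitude--bias and attitude--covariance), only the first is
needed.
\item[2)] Convergence is reduced to a scalar linear inequality, which also shows
how the neighborhood shrinks as the gains grow. Neither of the two imported
results is used.
\item[3)] Two complements, not needed for the theorem, are supplied. One bounds
the residual at fixed gains in terms of bias and noise. The other proves global
existence when the attitude gain exceeds the noise level, and shows that below
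this level the filter can reach its singular set.
\end{enumerate}
All results assume bounded landmark measurements, as the proof in \cite{hashim}
does, and the error bounds concern solutions on their interval of existence.

Several ingredients come from earlier work. The quartic landmark energy and its
cancellation against the bias law are from \cite{hashim}. Bounding an adaptive
estimate through its leakage term is classical \cite{ioannou}. Grip \emph{et al.}
\cite{grip} bound a gyro bias estimate first, by projection, and then dominate
its error with a large gain. Berkane and Tayebi
\cite[(23)--(24) and Theorem~3]{berkane} differentiate the unweighted attitude
distance along a weighted correction, and Lemma~\ref{lem:att} is a form of their
deterministic computation. The stopping arguments are standard
\cite{khasminskii}.

Section~\ref{sec:not} fixes notation. Section~\ref{sec:form} describes the model
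and the errors. Section~\ref{sec:main} recalls the filter and proves the theorem.
Section~\ref{sec:comp} contains the two complements, and Section~\ref{sec:con}
concludes.

\section{Notation and Preliminaries}\label{sec:not}

The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and
$\underline{\lambda}(\cdot)$ the least eigenvalue. The rotation group is $\SO$.
For $a\in\mathbb{R}^3$, $[a]_\times$ is the matrix of the map
$y\mapsto a\times y$. For $H\in\mathbb{R}^{3\times3}$ and $R\in\SO$, define
$\Ups(H)\in\mathbb{R}^3$ and $\|R\|_{\rm I}\in[0,1]$ by
\[
[\Ups(H)]_\times=\tfrac12(H-H^\top),\qquad \|R\|_{\rm I}=\tfrac14\Tr\{\Id-R\}.
\]
We use the elementary identities
\begin{equation}\label{eq:id}
[Ra]_\times=R[a]_\times R^\top,\qquad
[a]_\times^2=aa^\top-\|a\|^2\Id,\qquad
\Tr\{[a]_\times H\}=-2a^\top\Ups(H).
\end{equation}
The drift of an It\^o process $Z$ is written $\Lop Z$. Thus
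$Z-\int\Lop Z\,dt$ is a local martingale.

\section{SLAM Formulation with Stochastic Velocities}\label{sec:form}

\subsection{Kinematics and Measurements}

The attitude $R\in\SO$ and position $P\in\mathbb{R}^3$ of the robot satisfy
\[
\dot R=R[\Omega]_\times,\qquad \dot P=RV,
\]
where the velocity $U=(\Omega,V)$ is bounded and continuous. Fixed landmarks
${\rm p}_1,\dots,{\rm p}_n$ are measured as $y_i=R^\top({\rm p}_i-P)$. The IMU
measures $R^\top\upsilon_j$ for known unit vectors $\upsilon_j$. As in
\cite{hashim}, weights $s_j\ge0$ are chosen so that
$M=\sum_js_j\upsilon_j\upsilon_j^\top$ is positive definite with trace $3$. Hence
\[
\lambda:=\underline{\lambda}(3\Id-M)>0.
\]

\subsection{Bias and Noise}

The measured velocity $U_m$ is given by
\[
U_m\,dt=(U+b_U)\,dt+dw,\qquad dw=\Q_U\,d\beta_U.
\]
Here $b_U$ is a constant bias, $\beta_U$ is a standard Brownian motion in
$\mathbb{R}^6$, and $\Q_U(t)=\diag(\Q_\Omega,\Q_V)$ is diagonal. The subscripts
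$\Omega$ and $V$ mark the angular and translational parts of a six-dimensional
quantity. Define $\sigma\in\mathbb{R}^3$ and $\bar\sigma$ by
\[
\sigma_j=\sup_t\max\{\Q_{\Omega(j,j)}^2,\Q_{V(j,j)}^2\},\qquad
\bar\sigma=\max_j\sigma_j.
\]
The noise acts in the Stratonovich sense, marked by $\circ$, so that attitudes
stay in $\SO$.

\begin{assum}\label{as:b}
There are constants $\bar\Lambda$ and $\bar y$ such that
$\|b_U\|\le\bar\Lambda$, $\|\sigma\|\le\bar\Lambda$, and $\|y_i(t)\|\le\bar y$
for all $i$ and $t$.
\end{assum}

The first two bounds are Assumption~2 of \cite{hashim}. The third is assumed
within the proof given there, where it enters the constant $c_2$. The requirement
of at least three landmarks in \cite{hashim} will not be needed.

\subsection{Error Signals}

Let $\hat R,\hat P,\hat{\rm p}_i,\hat b_U,\hat\sigma$ be the estimates, with
deterministic initial values. The closed loop errors are
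\[
\tilde R=\hat RR^\top,\qquad e_i=\hat{\rm p}_i-\hat Ry_i-\hat P,\qquad
\tilde b_U=b_U-\hat b_U,\qquad \tilde\sigma=\sigma-\hat\sigma.
\]
The target set is $\mathcal{S}=\{\tilde R=\Id,\ e_1=\dots=e_n=0\}$. Put
\begin{equation}\label{eq:att}
x=\|\tilde R\|_{\rm I},\qquad E=\tfrac14\Tr\{(\Id-\tilde R)M\},\qquad
v=\hat R^\top\Ups(\tilde R),\qquad u=\hat R^\top\Ups(\tilde RM).
\end{equation}
These four quantities are bounded by absolute constants, because $\SO$ is compact
and $\|M\|\le3$. The filter divides by
\[
\tau_w=\lambda(1+\Tr\{\tilde R\})=4\lambda(1-x),
\]
which vanishes on the set of half-turns $\Us=\{\Tr\{\tilde R\}=-1\}$.

\begin{defn}\label{def:sol}
A \emph{solution} is a continuous adapted process that satisfies the closed loop
equations in integral form, with $\tilde R(t)\notin\Us$ for almost every $t$. It
is defined on $[0,\zeta)$, where $\zeta\le\infty$ is an increasing limit of
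stopping times smaller than $\zeta$. Expectations and probabilities at time $t$
are taken over the event $\{t<\zeta\}$.
\end{defn}

The statement in \cite{hashim} presupposes $\zeta=\infty$, and in that case the
last convention has no effect.

\begin{defn}
The errors are \emph{SGUUB in mean square} if, for each compact set of initial
errors, there are $\kappa$ and $\tau$ such that their second moments are at most
$\kappa$ for all $t\ge\tau$.
\end{defn}

\begin{lem}\label{lem:att}
If $\tilde R\notin\Us$, then $v^\top u/\tau_w=E/\lambda\ge x/2$ and
$\|v\|^2=4x(1-x)$.
\end{lem}
\begin{proof}
Write $\tilde R=\Id+\sin\theta\,A+(1-\cos\theta)A^2$ with $A=[a]_\times$ and
$\|a\|=1$. Then $x=(1-\cos\theta)/2$, $\Ups(\tilde R)=\sin\theta\,a$ and
$\sin^2\theta=4x(1-x)$. Let $m=-\Tr\{A^2M\}=a^\top(3\Id-M)a\ge\lambda$. Since $A$
and $A^3$ are skew, $\Tr\{AM\}=\Tr\{A^3M\}=0$. Therefore $E=mx/2$ and
$v^\top u=-\frac12\sin\theta\Tr\{A\tilde RM\}=2mx(1-x)$. Divide by $\tau_w$.
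\end{proof}

\begin{lem}\label{lem:cmp}
Let $Z\ge0$ be an It\^o process with $Z(0)$ deterministic. Suppose that
$\Lop Z\le-\mu Z+f$, where $\mu>0$ and $f\ge0$ is continuous and adapted. Then
\[
\Ex[Z(t)]\le e^{-\mu t}Z(0)+\int_0^te^{-\mu(t-r)}\Ex[f(r)]\,dr.
\]
\end{lem}
\begin{proof}
The process $e^{\mu t}Z(t)$ is at most $Z(0)+\int_0^te^{\mu r}f\,dr$ plus a local
martingale starting at $0$. Stopping at localizing times $T_j\uparrow\zeta$ gives
$e^{\mu t}\Ex[Z(t);\,t<T_j]\le Z(0)+\int_0^te^{\mu r}\Ex[f(r)]\,dr$. Let
$j\to\infty$.
\end{proof}

\section{Nonlinear Stochastic Filter Analysis}\label{sec:main}

\subsection{The Filter}

Let $k_1,k_2,k_3,k_b,k_\sigma,\Gamma_\sigma,\varrho,\alpha_i$ be positive, and let
$\Gamma\in\mathbb{R}^{6\times6}$ be symmetric positive definite. Set
$k=k_2/\varrho$, $\tau_b=(E+1)\exp(E)$, $\tau_\sigma=(E+2)\exp(E)$ and
\[
g_i=\frac{\|e_i\|^2e_i}{\alpha_i},\qquad
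G_i=\begin{bmatrix}\hat R[y_i]_\times&-\hat R\end{bmatrix},\qquad
z=\sum_{i=1}^nG_i^\top g_i,\qquad
h=\begin{bmatrix}\frac{\nu}{2}\tau_bu\\0\end{bmatrix}\in\mathbb{R}^6.
\]
In this notation the filter of \cite[Section~IV-B]{hashim} reads
\begin{align}
d\hat R&=\hat R\big[(\Omega+\tilde b_\Omega-W_\Omega)\,dt+\circ\,dw_\Omega\big]_\times,
\label{eq:fR}\\
d\hat P&=\hat R\big((V+\tilde b_V-W_V)\,dt+\circ\,dw_V\big),\\
\dot{\hat{\rm p}}_i&=-ke_i+\hat R[y_i]_\times W_\Omega,\label{eq:fp}\\
\dot{\hat b}_U&=\Gamma(z+h-k_b\hat b_U),\label{eq:fb}\\
\dot{\hat\sigma}&=\tfrac18\Gamma_\sigma\tau_\sigma\diag(u)u-k_\sigma\Gamma_\sigma\hat\sigma,
\label{eq:fs}\\
W_\Omega&=\nu\Big(\frac{k_1}{\tau_w}\Id+\frac{E+2}{4(E+1)}\diag(\hat\sigma)\Big)u,
\qquad W_V=-k_3\hat R^\top\sum_{i=1}^ng_i,\label{eq:fW}
\end{align}
where the measurement model has been substituted for $U_m-\hat b_U$. The displayed
equations of \cite{hashim} have $\nu=n$, while its Algorithm~1 has $\nu=1$. Both
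are covered below.

\subsection{Boundedness and Convergence}

Define
\[
J=\sum_{i=1}^n\|e_i\|^4+\|\tilde b_U\|^2+\|\tilde\sigma\|^2,\qquad
F=\sum_{i=1}^n\frac{\|e_i\|^4}{4\alpha_i},\qquad
D=x+(1+F)^{1/4}-1.
\]
The function $D$ measures the distance to $\mathcal S$: the sets
$\{D\le\varepsilon\}$, $\varepsilon>0$, form a basis of neighborhoods of
$\mathcal S$.

\begin{thm}\label{thm:main}
Consider the filter \eqref{eq:fR}--\eqref{eq:fW} under Assumption~\ref{as:b},
with $\varrho\le k_2$ and $\tilde R(0)\notin\Us$. There are constants $c,\mu>0$,
independent of $k_1,k_2,k_3,\varrho$ and of the initial errors, such that every
solution in the sense of Definition~\ref{def:sol} has the following properties.
\begin{enumerate}
\item[1)] All closed loop errors are SGUUB in mean square. More precisely,
\begin{equation}\label{eq:one}
\Ex[J(t)]\le c\big(1+J(0)e^{-\mu t}\big),\qquad t\ge0.
\end{equation}
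\item[2)] The error $(\tilde R,e_1,\dots,e_n)$ converges to a neighborhood of
$\mathcal S$ in probability, in the sense that for every $\varepsilon>0$,
\begin{equation}\label{eq:two}
\limsup_{t\to\infty}\mathbb{P}\{D(t)>\varepsilon\}\le
\frac{c}{\varepsilon}\Big(\frac1{k_1}+\frac{\varrho}{k_2}\Big).
\end{equation}
\end{enumerate}
\end{thm}

The condition $\varrho\le k_2$ covers the range of \cite{hashim}, where $k_2>9/4$
and $\varrho$ is sufficiently small.

\begin{proof}
Constants may change from line to line. Those written $c$ have the independence
stated in the theorem, and those written $c_0$ depend only on
$n,\alpha_i,\bar y,\bar\Lambda$.

Passing to It\^o form adds $\hat RC\,dt$ to $d\hat R$, where
$C=\frac12(\Q_\Omega^2-\Tr\{\Q_\Omega^2\}\Id)$ and $\|C\|\le\bar\sigma$. It adds
nothing to $d\hat P$, since $w_\Omega$ and $w_V$ are independent. With
$\dot y_i=-[\Omega]_\times y_i-V$, the product rule gives
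\begin{align}
d\tilde R&=\hat R\big[(\tilde b_\Omega-W_\Omega)\,dt+dw_\Omega\big]_\times R^\top
+\hat RCR^\top dt,\label{eq:dR}\\
de_i&=\Big(-ke_i-k_3\sum_jg_j+G_i\tilde b_U-\hat RCy_i\Big)dt+G_i\,dw.\label{eq:de}
\end{align}
The singular correction $W_\Omega$ is absent from \eqref{eq:de}, because the last
term of \eqref{eq:fp} cancels it.

\emph{Step 1: the covariance estimate.} Equation \eqref{eq:fs} is a stable linear
equation with a bounded input. Along every path, therefore,
\begin{equation}\label{eq:sig}
\|\hat\sigma(t)\|\le\|\hat\sigma(0)\|e^{-k_\sigma\Gamma_\sigma t}+c.
\end{equation}

\emph{Step 2: landmarks and bias.} The gradient of $F$ with respect to $e_i$ is
$g_i$. We have $\sum_ig_i^\top e_i=4F$, $\|g_i\|\le c_0F^{3/4}$,
$\|\nabla^2F\|\le c_0F^{1/2}$ and $\|G_i\|\le c_0$. Apply It\^o's formula to
\eqref{eq:de} and discard the term $-k_3\|\sum_ig_i\|^2$ to obtain
\begin{equation}\label{eq:LF}
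\Lop F\le-4kF+z^\top\tilde b_U+c_0\bar\sigma(1+F)^{3/4}.
\end{equation}
The last term is at most $F+c_0\bar\sigma$, as it is sublinear in $F$ and
$\bar\sigma\le\bar\Lambda$. By \eqref{eq:fb}, the function
$B=\frac12\tilde b_U^\top\Gamma^{-1}\tilde b_U$ satisfies
$\dot B=-(z+h)^\top\tilde b_U+k_b\tilde b_U^\top(b_U-\tilde b_U)$. In the sum the
terms in $z$ cancel, and $k\ge1$ gives
\begin{equation}\label{eq:LFB}
\Lop(F+B)\le-3kF-\frac{k_b}2\|\tilde b_U\|^2-h^\top\tilde b_U
+\frac{k_b}2\|b_U\|^2+c_0\bar\sigma.
\end{equation}
Since $h$ is bounded, $-h^\top\tilde b_U\le\frac{k_b}4\|\tilde b_U\|^2+c$. Hence
\begin{equation}\label{eq:diss}
\Lop(F+B)\le-\mu(F+B)+c,\qquad
\mu=\min\{1,\ \tfrac12k_b\underline{\lambda}(\Gamma),\ k_\sigma\Gamma_\sigma\}.
\end{equation}
Lemma~\ref{lem:cmp} and \eqref{eq:sig} yield \eqref{eq:one}. As $\tilde R$ is
bounded and $\|e_i\|^2\le1+\|e_i\|^4$, part 1) follows.

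\emph{Step 3: the distance to $\mathcal S$.} The quantity $x$ is affine in
$\tilde R$, so \eqref{eq:dR} and \eqref{eq:id} give
\begin{equation}\label{eq:dx}
dx=\Big(\tfrac12v^\top(\tilde b_\Omega-W_\Omega)-\tfrac14\Tr\{\hat RCR^\top\}\Big)dt
+\tfrac12v^\top dw_\Omega.
\end{equation}
By \eqref{eq:fW} and Lemma~\ref{lem:att},
\[
\Lop x\le-\frac{\nu k_1}4\,x+c\big(1+\|\tilde b_U\|+\|\hat\sigma\|\big).
\]
Next, $N=(1+F)^{1/4}-1$ is concave in $F$, so
$\Lop N\le\frac14(1+F)^{-3/4}\Lop F$. Insert \eqref{eq:LF}, and use
$\|z\|\le c_0F^{3/4}$ and $F(1+F)^{-3/4}\ge N$. The result is
\[
\Lop N\le-kN+c\big(1+\|\tilde b_U\|\big).
\]
Thus $D=x+N$ satisfies
\[
\Lop D\le-\mu_0D+c(1+J),\qquad \mu_0=\min\{\nu k_1/4,\ k_2/\varrho\}.
\]
Lemma~\ref{lem:cmp} and \eqref{eq:one} give $\limsup_t\Ex[D(t)]\le c/\mu_0$, and
Markov's inequality gives \eqref{eq:two}.
\end{proof}

\begin{rem}
The factors $\tau_b$, $\tau_\sigma$ and $(E+2)/(E+1)$ were used only through
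their boundedness. The theorem remains true if they are replaced by any
continuous functions of $\tilde R$, including zero. Likewise, $C$ was used only
through $\|C\|\le\bar\sigma$. The drift inequalities therefore also hold for the
differential operator written in \cite{hashim}, which omits the terms in $C$.
\end{rem}

\begin{rem}
The proof in \cite{hashim} ends by remarking that $\hat P-\tilde RP$ tends to a
constant. This is not part of the theorem stated there, and it is not claimed
here.
\end{rem}

\section{Complementary Results}\label{sec:comp}

\subsection{The Residual at Fixed Gains}

Bound \eqref{eq:two} makes the neighborhood small when the gains are large. It is
also small at any fixed gains when the bias and noise are small. To see this, it
suffices to add the attitude term of \cite{hashim} to \eqref{eq:LFB}. A
covariance term is still unnecessary.

\begin{prop}\label{prop:fixed}
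Under the hypotheses of Theorem~\ref{thm:main}, let
$\mathbf V=F+B+\nu E\exp(E)$ and
$\mu_1=\min\{3k,\ \nu k_1/4,\ k_b\underline{\lambda}(\Gamma)\}$. Up to an
exponentially decaying term, $\Ex[\mathbf V(t)]$ is at most
\[
\frac1{\mu_1}\Big(\frac{k_b}2\|b_U\|^2+c_0\bar\sigma\Big),
\]
where $c_0$ depends only on $n,\alpha_i,\bar y,\bar\Lambda$.
\end{prop}
\begin{proof}
Let $\phi=\nu E\exp(E)$. By \eqref{eq:dR}, \eqref{eq:id} and It\^o's formula,
\[
\Lop\phi\le h^\top\tilde b_U-\tfrac\nu2\tau_b\,u^\top W_\Omega+c_0\bar\sigma.
\]
For $0<x<1$, Lemma~\ref{lem:att} and the Cauchy--Schwarz inequality give
$\|u\|^2/\tau_w\ge E^2/(\lambda x)\ge E/2$. For $x=0$, both $u$ and $E$ vanish.
The input in \eqref{eq:fs} has nonnegative entries, so
$\hat\sigma_j(t)\ge\hat\sigma_j(0)e^{-k_\sigma\Gamma_\sigma t}$. Since
$\tau_b\ge\exp(E)$, these two facts imply
\[
\tfrac\nu2\tau_b\,u^\top W_\Omega\ge\frac{\nu k_1}4\phi
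-c_0\|\hat\sigma(0)\|e^{-k_\sigma\Gamma_\sigma t}.
\]
Adding \eqref{eq:LFB} to the bound for $\Lop\phi$ cancels $h^\top\tilde b_U$ and
leaves
\[
\Lop\mathbf V\le-\mu_1\mathbf V+\frac{k_b}2\|b_U\|^2+c_0\bar\sigma
+c_0\|\hat\sigma(0)\|e^{-k_\sigma\Gamma_\sigma t}.
\]
Apply Lemma~\ref{lem:cmp}.
\end{proof}

\begin{rem}
The residual computed inside the proof in \cite{hashim} is quadratic in $\sigma$.
Once $C$ is taken into account, the linear order above cannot be improved. Take
$b_U=0$, $\hat\sigma(0)=0$ and $\Q_U^2=\bar\sigma\mathbf I_6$. The trace term in
\eqref{eq:dx} then contributes $\bar\sigma(\frac34-x)$. Since
$\|u\|,\|v\|\le c_0\sqrt x$, Lemma~\ref{lem:att} and \eqref{eq:sig} give
$\Lop x\ge\frac34\bar\sigma-c'\mathbf V$, with $c'$ independent of
$\bar\sigma\le\bar\Lambda$. As $x\le1$, every global solution has
$\limsup_t\Ex[\mathbf V(t)]\ge3\bar\sigma/(4c')$.
\end{rem}

\subsection{Existence of Solutions}

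Away from $\Us$, the equations for $(\tilde R,e_i,\tilde b_U,\hat\sigma)$ form a
closed system with locally Lipschitz coefficients. They therefore have a unique
strong solution until it explodes or reaches $\Us$, and $\hat P$ and
$\hat{\rm p}_i$ are recovered by integration. A Lyapunov function that stays
finite on $\Us$, such as that of \cite{hashim}, does not exclude the second
possibility.

\begin{prop}\label{prop:exist}
Let the hypotheses of Theorem~\ref{thm:main} hold.
\begin{enumerate}
\item[1)] If $\nu k_1>\bar\sigma$, then almost surely the solution exists for all
time and never meets $\Us$.
\item[2)] If $\nu k_1<\bar\sigma$, $M=\Id$ and $\Q_U^2=\bar\sigma\mathbf I_6$,
then from some initial states the solution reaches $\Us$ in finite time with
positive probability.
\end{enumerate}
\end{prop}
\begin{proof}
Put $\xi=1-x$ and $Y=F+B+\|\hat\sigma\|^2$. By \eqref{eq:fs} and \eqref{eq:diss},
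$\Lop Y\le-\mu Y+c$. Let $a$ be a unit rotation axis of $\tilde R$, and let
$q=\|\Q_\Omega\hat R^\top a\|^2\le\bar\sigma$. The symmetric part of $\tilde R$ is
$(1-2x)\Id+2x\,aa^\top$, and $\hat RCR^\top=\hat RC\hat R^\top\tilde R$. Hence
\eqref{eq:dx} and Lemma~\ref{lem:att} give
\begin{equation}\label{eq:exact}
\Lop x=-\frac{\nu k_1E}{2\lambda}+\frac{\xi\Tr\{\Q_\Omega^2\}-xq}4+\Delta,\qquad
|\Delta|\le c\sqrt{x\xi Y},\qquad d\langle x\rangle=x\xi q\,dt.
\end{equation}

1) By It\^o's formula and completion of the square,
\[
\Lop(-\log\xi)=\frac{\Lop x}{\xi}+\frac{xq}{2\xi}
\le-\frac{\nu k_1-\bar\sigma}4\,\frac x\xi+c\sqrt{\frac{xY}\xi}+\frac34\bar\sigma
\le c'(1+Y)
\]
for some constant $c'>0$. Thus $Z=(c'/\mu)Y-\log\xi\ge0$ has drift at most a
constant $c''$. By stopping, the probability that $Z$ reaches a level $\ell$ by
time $t$ is at most $(Z(0)+c''t)/\ell$. The sublevel sets of $Z$ are compact and
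avoid $\Us$, so letting $\ell\to\infty$ proves the claim.

2) Here $E=x$, $\lambda=2$ and $q=\bar\sigma$. Choose $\delta\in(0,\frac12)$ with
$(1-2\delta)\bar\sigma>\nu k_1$. Uniformly on $\{Y\le1\}$, \eqref{eq:exact} gives
\[
\Lop\xi^\delta=\frac\delta4\,\xi^{\delta-1}
\Big(\nu k_1-(1-2\delta)\bar\sigma+O(\sqrt\xi)\Big)\longrightarrow-\infty
\qquad\text{as }\xi\to0.
\]
So there is $\ell\in(0,1)$ such that $Z=\xi^\delta+Y$ satisfies $\Lop Z\le-1$
while $Z\le\ell$ and $\xi>0$. Start with $Z(0)<\ell$, and stop when $Z$ reaches
$\ell$ or $\xi$ reaches $0$. This stopping time has mean at most $Z(0)$, and the
first alternative has probability at most $Z(0)/\ell<1$.
\end{proof}

For $\nu k_1\le\bar\sigma$ we make no claim that a solution can be continued
through $\Us$. Theorem~\ref{thm:main} applies up to the hitting time, and to any
continuation that satisfies Definition~\ref{def:sol}.

\section{Conclusion}\label{sec:con}

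With bounded landmark measurements, the error bounds for the stochastic SLAM
filter of \cite{hashim} follow in three steps. The covariance estimate solves a
stable linear equation with a bounded input. The landmark and bias errors form a
dissipative system with a bounded input. The distance to the target set then
obeys a linear inequality whose rate is set by the correction gains. These bounds
hold along every solution, and the solution is global when the attitude gain
exceeds the noise level.

\end{document}
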